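# Optimal rates for confidence intervals of extreme quantiles when the second-order parameter may be zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes and Maistre calibrate confidence intervals for extreme quantiles with the Beta law of an order statistic. They assume a tail equivalent to a power function and a second-order condition with parameter $\rho<0$. We keep both conditions, allow $\rho=0$, and determine the orders of length compatible with correct asymptotic coverage at each distribution of the model. At level $1/n$, a data-driven interval has logarithmic length of order at most $(|A(n)|+1/\ln n)^{1-\varepsilon}$, where $A$ is the unknown auxiliary function and $\varepsilon>0$ is arbitrary. No valid interval achieves the exponent $1-o(1)$ throughout the model. Matching bounds are given for all levels $\beta_n\le 1/n$. In particular, valid intervals that shrink at every distribution of the model exist if and only if $\liminf n\beta_n>0$. They do not exist if either condition is dropped.

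**Keywords:** Extreme quantiles; confidence interval; second-order condition; lower bound.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent positive random variables whose common distribution function $F$ is continuous, and strictly increasing on its support. Write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample and $Q(\alpha):=F^{\leftarrow}(1-\alpha)$. The target is $Q(\beta_n)$, for a given sequence $0<\beta_n\le1/n$.

Fix $\gamma\in(0,1)$. Intervals $I_n\subset(0,\infty)$, computed from the sample and possibly randomized, are called *valid* on a model $\mathcal M$ if
$$\liminf_{n\to\infty}\mathbb P_F\big(I_n\ni Q(\beta_n)\big)\ge\gamma\quad\text{for every }F\in\mathcal M .$$
Their *length* is $|I_n|:=\ln(\sup I_n/\inf I_n)$. They *shrink* at $F$ if $|I_n|\to0$ in $\mathbb P_F$-probability.

For heavy tails, intervals are usually derived from the extrapolation of Weissman [16], see Peng and Qi [14] and Buitendag et al. [1]. Gardes and Maistre [7] use the Beta$(m+1,n-m)$ law of $1-F(X_{n-m,n})$. With $u_\pm(m)$ the quantiles of orders $(1\pm\gamma)/2$ of this law and $\widehat\xi_n$ a tail-index estimator, their interval is
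$$\Big[X_{n-m,n}\big(u_-(m)/\beta_n\big)^{\widehat\xi_n},\ X_{n-m,n}\big(u_+(m)/\beta_n\big)^{\widehat\xi_n}\Big].\tag{1}$$
They assume a power tail and a second-order condition with auxiliary function $A$ and parameter $\rho<0$ (conditions (A.1) and (A.2) below). In their model one need not know $A$. If $\ln(1/\beta_n)=O(\ln n)$, their Corollary 1 applies with $m=\lfloor(\ln n)^{2K}\rfloor$ and the Hill estimator based on $\lfloor(\ln n)^{2K+3}\rfloor$ observations. This gives a length of order $(\ln n)^{-K}$ for any $K>0$.

The case $\rho=0$ is left out of [7], and there the assumptions imply no rate of convergence for $A$. Drees [5] obtains asymptotic normality for power tails with a slowly decaying remainder, but the number of order statistics must be tuned to that remainder. The intervals of Müller and Wang [12] avoid such tuning by using a fixed number of order statistics, and they do not shrink.

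The closest lower bounds concern uniform performance over classes with a prescribed bound on the remainder. See Hall and Welsh [10], Drees [4] and Novak [13] for estimation, and Carpentier and Kim [2], Sasaki and Wang [15] and Zhou [17] for confidence sets. These bounds do not apply to intervals that are only required to be valid at each fixed $F$, as in [7].

The purpose of this paper is to find out how much of the result of [7] survives when $\rho=0$ is admitted. For $\beta_n=1/n$ the answer is as follows.

| Model on which validity is required | Best order of length |
|---|---|
| Power tail only | $1$ |
| Second-order condition only, $\rho\le0$ | at least $1$ |
| Both conditions | $(\lvert A(n)\rvert+1/\ln n)^{1-\varepsilon}$, for any fixed $\varepsilon>0$ |
| Both, with $\lvert A\rvert$ nonincreasing | $\ln\ln n/\ln n$ |

Thus neither condition alone permits shrinking intervals, while the two together do. The extension has a cost inside the model of [7]: no interval valid in the third row has length $(\ln n)^{-1+o(1)}$ at all distributions with $\rho<0$.

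Section 2 constructs the intervals and Section 3 shows that their rates are optimal. Section 4 relaxes the power-tail condition, so as to include the log-Gamma law simulated in [7]. All results are asymptotic and pointwise in $F$. The proofs are in the Appendix.

## 2 Construction of the confidence interval

Three conditions are used.

**(A.1)** For some $\xi>0$, $\alpha^\xi Q(\alpha)$ has a finite positive limit as $\alpha\to0$.

**(A.2)** For some $\xi>0$, some $\rho\le0$ and some measurable function $A$ of constant sign tending to $0$ at infinity,
$$\lim_{\alpha\to0}\frac{t^{\xi}Q(t\alpha)/Q(\alpha)-1}{A(1/\alpha)}=\int_1^{1/t}u^{\rho-1}du\quad\text{for all }t>0 .$$

**(A.3)** In (A.2), $|A|$ can be chosen nonincreasing.

For $i\in\{1,2,3\}$, let $\mathcal M_i$ be the set of distributions satisfying the first $i$ conditions. The model $\mathcal M_-$ of [7] is the part of $\mathcal M_2$ where $\rho<0$, and $\mathcal M_-\subset\mathcal M_3\subset\mathcal M_2\subset\mathcal M_1$. An example in $\mathcal M_3$ with $\rho=0$ is $Q(\alpha)=\alpha^{-\xi}(1+1/\ln(1/\alpha))$ for small $\alpha$.

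We keep the Beta calibration of (1), but each endpoint receives its own exponent. All definitions are meant for $n$ large enough.

**Definition 1** *Let $j_n:=\lfloor n^{1/2}\rfloor$. For an integer $1\le m\le(\ln n)^3$, put*
$$\widehat\xi_{n,m}(u):=\frac{\ln(X_{n-m,n}/X_{n-j_n,n})}{\ln(j_n/(nu))},\qquad \widehat Q_{n,m}(u):=X_{n-m,n}\Big(\frac u{\beta_n}\Big)^{\widehat\xi_{n,m}(u)},$$
*and $J_n(m):=\big[\widehat Q_{n,m}(u_-(m)),\widehat Q_{n,m}(u_+(m))\big]$.*

On a log-log plot, $\widehat Q_{n,m}(u)$ extends the chord through $(j_n/n,X_{n-j_n,n})$ and $(u,X_{n-m,n})$. The chord spans a distance of order $\ln n$, so under (A.1) the departure from a power law changes its slope by only $o(1/\ln n)$. Slopes between distant order statistics go back to de Haan and Resnick [9].

On $\mathcal M_2$, the rank $m$ has to be adapted to the unknown quantity
$$b_n:=|A(n)|+\omega_n,\qquad\omega_n:=1/\ln n .$$
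We estimate it by comparing local slopes with the slope of a long chord. The rule is in the spirit of Lepski [11] and Drees and Kaufmann [6]. It moves towards the maximum and stops at the first agreement, so the spacings above the stopping point remain available for the calibration.

**Definition 2** *Let $j_n':=\lfloor n^{3/4}\rfloor$,*
$$\widetilde\xi_n:=\frac{\ln(X_{n-j_n,n}/X_{n-j'_n,n})}{\ln(j_n'/j_n)}\quad\text{and}\quad D_k:=\ln\frac{X_{n-k,n}}{X_{n-2k,n}}-\widetilde\xi_n\ln2 .$$
*Let $\widehat k$ be the largest integer $1\le k\le\omega_n^{-3}$ with $|D_k|\le k^{-1/3}$, and $\widehat k:=1$ if there is none. For $\varepsilon\in(0,1)$, put*
$$\widehat b_n:=\widehat k^{-1/3},\qquad\widehat m_n:=\big\lceil\widehat b_n^{\,\varepsilon-2}(n\beta_n)^{\varepsilon}\big\rceil .$$

**Proposition 1** *Under (A.1) and (A.2), $\ln\widehat b_n/\ln b_n\to1$ in probability.*

With $\lambda_n:=\ln(1/(n\beta_n))\ge0$, the three rates are
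$$r_{n,1}:=\frac{\ln(1/\beta_n)}{\ln n},\qquad r_{n,2}(\varepsilon):=r_{n,1}\min\Big\{1,\frac{b_n^{1-\varepsilon}}{(n\beta_n)^{\varepsilon}}\Big\},\qquad r_{n,3}:=\frac{\lambda_n+\ln\ln n}{\ln n}.$$

**Theorem 1** *Let $0<\beta_n\le1/n$. In each case below, $\mathbb P_F(J_n(m)\ni Q(\beta_n))\to\gamma$, and each one-sided error probability tends to $(1-\gamma)/2$.*

*i) $F\in\mathcal M_1$ and $m\ge1$ is fixed. Then $|J_n(m)|=O_{\mathbb P}(r_{n,1})$.*

*ii) $F\in\mathcal M_2$ and $m=\widehat m_n$. Then $|J_n(m)|=O_{\mathbb P}(r_{n,2}(\varepsilon))$.*

*iii) $F\in\mathcal M_3$ and $m=\lceil(r_{n,1}/r_{n,3})^2\rceil$. Then $|J_n(m)|=O_{\mathbb P}(r_{n,3})$.*

The theorem has no side condition linking the tuning parameters or $\beta_n$ to the unknown function $A$.

## 3 Lower bounds on the length

A valid procedure can have length zero at any one prescribed $F_0$. It suffices to return the quantile of $F_0$ whenever the empirical distribution function is uniformly within $n^{-1/4}$ of $F_0$. A lower bound must therefore refer to a set $\mathcal N$ of distributions. We take for $\mathcal N$ either

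- the model $\mathcal M_-$, or
- the set $\mathcal M(A_0)$, assumed nonempty, of members of $\mathcal M_2$ with $\rho=0$ and a given auxiliary function $A_0$.

In both cases all members of $\mathcal N$ have the same $b_n$ up to asymptotic equivalence. On $\mathcal M_-$, $b_n\sim1/\ln n$.

To show the role of (A.1), we also consider the model $\mathcal M_4$ defined by (A.2) and (A.3) alone, with $r_{n,4}:=1+\lambda_n$. For $i\ne2$, $r_{n,i}(\varepsilon)$ means $r_{n,i}$.

**Theorem 2** *Let $0<\beta_n\le1/n$ and $i\in\{1,2,3,4\}$. Let $\mathcal N$ be as above, with $|A_0|$ nonincreasing if $i\ge3$. If $(I_n)$ is valid on $\mathcal M_i$, then for every $\gamma'\in(0,\gamma)$ there are $F\in\mathcal N$ and $\varepsilon\in(0,1)$ such that*
$$\liminf_{n\to\infty}\mathbb P_F\big(|I_n|\ge\varepsilon\,r_{n,i}(\varepsilon)\big)\ge\gamma' .$$

Informally, two perturbations explain $r_{n,2}$. First, a small multiple of $1/\ln n$ can be moved from $\xi$ into $A$ over the whole observed range, without changing the distribution there and without violating (A.1). So $|A(n)|$ cannot be certified to be of smaller order than $b_n$. Second, $|A|$ can start growing like a small power at a point so close to the sample maximum that the growth goes unnoticed. This produces the factor $(b_nn\beta_n)^{-\varepsilon}$.

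Changing the slope of the far tail is the device of Hall and Welsh [10]. Accumulating perturbations along a sparse sequence of sample sizes is also classical, see Devroye [3]. The constraint here is that the limiting distribution must still belong to the model.

**Corollary 1** *Let $\mathcal N$ be as in Theorem 2.*

*i) Let $i\le3$ and $\ell_n>0$. There are intervals valid on $\mathcal M_i$ with $|I_n|=O_{\mathbb P}(\ell_n)$ at every $F\in\mathcal N$ if and only if $r_{n,i}(\varepsilon)=O(\ell_n)$ for some $\varepsilon\in(0,1)$.*

*ii) There are intervals valid on $\mathcal M_2$ that shrink at every $F\in\mathcal N$ if and only if $\lambda_n=O(\ln(1/b_n))$.*

For $\mathcal N=\mathcal M_-$, the last condition says that the return period $1/\beta_n$ is at most $n(\ln n)^K$ for some $K$. The next result treats the whole model.

**Corollary 2** *i) Intervals that are valid on $\mathcal M_2$ and shrink at all its members exist if and only if $\liminf n\beta_n>0$. For $\mathcal M_1$ and $\mathcal M_4$ they never exist.*

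*ii) Consider (1) with any deterministic $m=m_n\to\infty$, $m_n=o(n)$, and any estimator $\widehat\xi_n\ge0$ that is $O_{\mathbb P}(1)$ at each $F\in\mathcal M_2$. For every $\gamma_0>0$, the lower limit of its coverage probability is less than $\gamma_0$ at some $F\in\mathcal M_2$.*

So a data-driven rank, which is optional on $\mathcal M_-$, is necessary on $\mathcal M_2$.

## 4 Beyond power tails

Condition (A.1) cannot be dropped, but it can be replaced by any known growth bound. Let $G:(0,\infty)\to[1,\infty)$ be a given nondecreasing function such that $G(s)/s$ is nonincreasing and tends to $0$.

**(A.1′)** $\ln(\alpha^\xi Q(\alpha))=O\big(G(\ln(1/\alpha))\big)$ as $\alpha\to0$.

Let $\mathcal M_G$ be the model defined by (A.1′) and (A.2). In $b_n$ and in Definition 2, now take $\omega_n:=G(\ln n)/\ln n$.

**Theorem 3** *Assume $\beta_n\le1/n$ and $\liminf n\beta_n>0$.*

*i) At every $F\in\mathcal M_G$, the coverage probability of $J_n(\widehat m_n)$ tends to $\gamma$ and its length is $O_{\mathbb P}(b_n^{1-\varepsilon})$.*

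*ii) Let $A_0$ be the auxiliary function of a member of $\mathcal M_G$ with $\rho=0$. If $(I_n)$ is valid on $\mathcal M_G$ and $\gamma'\in(0,\gamma)$, there are $F\in\mathcal M_G$ with auxiliary function $A_0$ and $\varepsilon\in(0,1)$ such that $\liminf\mathbb P_F(|I_n|\ge\varepsilon b_n^{1-\varepsilon})\ge\gamma'$.*

The log-Gamma law of [7, Model 4] has $\rho=0$ and violates (A.1). It belongs to $\mathcal M_G$ for $G(s)=\ln(e+s)$, with $b_n\sim\ln\ln n/\ln n$.

## Appendix – Proofs

We take $G\equiv1$, except when proving Theorem 3. Then (A.1) implies (A.1′), and the two definitions of $\omega_n$ agree. We drop the index of $b_n$, $\omega_n$ and $\lambda_n$, and write
$$S:=\ln n,\qquad B:=\ln(1/\beta_n)=S+\lambda,\qquad\Lambda:=\ln(1/b).$$
Under (A.2), $\Lambda\to\infty$ and $\Lambda\le\ln S$. For large $n$, the rate
$$r_{n,2}(\varepsilon)=(B/S)\min\{1,be^{\varepsilon(\Lambda+\lambda)}\}$$
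is nondecreasing in $\varepsilon$.

Put $H(s):=\ln Q(e^{-s})$, $R(s):=H(s)-\xi s$ and $a(s):=A(e^s)$. Condition (A.1) says that $R$ converges. Condition (A.2) is equivalent to
$$R(s+x)-R(s)=a(s)\Big(\int_0^xe^{\rho y}dy+o(1)\Big),\qquad s\to\infty.\tag{2}$$
Under (A.2), relation (2) holds locally uniformly in $x$, and $|A|$ is regularly varying with index $\rho$ [8, Theorems 2.3.3 and 2.3.9]. Hence $a(s)=O(e^{\rho s/2})$ if $\rho<0$. If $\rho=0$, Potter's bounds [8, Proposition B.1.9] give, for each $\eta>0$ and all large $s,t$,
$$|a(t)|\le2|a(s)|e^{\eta|t-s|}.\tag{3}$$

Finally, let $E_k:=-\ln(1-F(X_{n-k,n}))$, so that $\ln X_{n-k,n}=H(E_k)$. By Rényi's representation, $E_k=\sum_{l=k+1}^nZ_l/l$ with independent standard exponential variables $Z_l$. The numbers $v_\pm(m):=-\ln u_\pm(m)$ satisfy $\mathbb P(E_m\le v_\pm(m))=(1\mp\gamma)/2$.

The letters $c,C$ denote positive constants not depending on $n$, and "w.h.p." means with probability tending to one. Statements on derivatives hold almost everywhere.

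### Preliminary results

**Lemma 1** *i) $\max_{1\le k<n}k^{2/5}|E_k-\ln(n/k)|=O_{\mathbb P}(1)$.*

*ii) For $1\le m\le n/2-1$, the density of $E_m$ is at most $C\sqrt m$, and $|v_\pm(m)-\ln(n/m)|\le C/\sqrt m$.*

**Proof** – We have $\operatorname{Var}E_k\le1/k$ and $|\mathbb EE_k-\ln(n/k)|\le1/k$. Kolmogorov's inequality gives
$$\mathbb P\Big(\max_{k\ge2^l}|E_k-\mathbb EE_k|>x2^{-2(l+1)/5}\Big)\le2x^{-2}2^{-l/5}.$$
Summing over $l\ge0$ proves i). The bound on $v_\pm(m)$ follows from Chebyshev's inequality.

The density of $E_m$ at $-\ln u$ is $(m+1)\binom n{m+1}u^{m+1}(1-u)^{n-m-1}$. It is largest at $u=(m+1)/n$, where Stirling's formula bounds it by $C\sqrt m$. ∎

**Lemma 2** *i) Under (A.2), for each $\eta>0$ there is $C$ such that, for large $n$ and all $t\ge S/2$,*
$$|R(t)-R(S)|\le Cb\,e^{\eta|t-S|}.$$
*ii) Under (A.1)–(A.3), $\sup_{s,t\ge S/2}|R(t)-R(s)|/(1+|t-s|)=o(1/S)$.*

**Proof** – By (2), for large $s\le t$,
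$$|R(t)-R(s)|\le2\sum_{0\le l\le t-s}|a(s+l)|.\tag{4}$$
If $\rho=0$, part i) follows from (3) by summing a geometric series. If $\rho<0$, the sum is $O(n^{\rho/4})=o(b)$ for $s\ge S/2$.

In ii), $R$ converges and $R(l+1)-R(l)$ is equivalent to a positive multiple of $a(l)$, which has constant sign. Thus $\sum_l|a(l)|<\infty$. Monotonicity gives $a(s)=o(1/s)$, and (4) concludes. ∎

For a 1-Lipschitz function $h:[0,\infty)\to[1,3]$, let $F_h$ be the distribution with $H(s)=\int_0^sh$.

**Lemma 3** *For two such functions $h$ and $\tilde h$, the total variation distance between $F_h^{\otimes n}$ and $F_{\tilde h}^{\otimes n}$ is at most*
$$4\Big(n\int_0^\infty(\tilde h(s)-h(s))^2e^{-s}ds\Big)^{1/2}.$$

**Proof** – Let $Z$ be standard exponential and let $\|\cdot\|$ be the $L^2$ norm under its law. Put $\phi:=\tilde H-H$ and $\tau:=H^{-1}\circ\tilde H$. Since $h\ge1$, we have $|\tau(s)-s|\le|\phi(s)|$. Hence $\tau'=\tilde h/(h\circ\tau)$ lies in $[1/3,3]$ and satisfies $|\tau'-1|\le|\phi'|+|\phi|$. Integration by parts gives $\|\phi\|^2=2\mathbb E[\phi(Z)\phi'(Z)]$, so $\|\phi\|\le2\|\phi'\|$.

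The Kullback–Leibler divergence of $F_{\tilde h}$ from $F_h$ equals that of $\tau(Z)$ from $Z$, namely
$$\mathbb E[\tau(Z)-Z-\ln\tau'(Z)]=\mathbb E[\tau'(Z)-1-\ln\tau'(Z)]\le3\|\tau'-1\|^2\le27\|\phi'\|^2 .$$
Here we integrated by parts and used $x-1-\ln x\le(x-1)^2/x$. Pinsker's inequality ends the proof. ∎

The next lemma provides the perturbations. In it, $a_0$ is either $e^{-s}/2$, or a Lipschitz function from $[0,\infty)$ to $(0,1/2]$ with $a_0\to0$ and $a_0'=o(a_0)$ at infinity. The rates are computed with $b=a_0(S)+\omega$.

**Lemma 4** *Fix $i\in\{1,2,3,4\}$ and $\eta\in(0,1/4]$. Assume that $G\equiv1$, or that $i=2$ and $\lambda$ is bounded. There is $\kappa\in(0,1)$ such that, for each large $n$, some $\eta$-Lipschitz function $g:[0,\infty)\to(0,\eta]$ has the following properties.*

- *(P1) $g$ is constant on $[0,S/2]$, and is a multiple of $e^{-\eta s}$ for large $s$.*
- *(P2) $n\int_0^\infty(g(s)-g(0))^2e^{-s}ds\le1$.*
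- *(P3) $\big|\int_0^B(g(s)-g(0))\,ds\big|\ge\kappa\,r_{n,i}(\kappa)$.*
- *(P4) If $i\le3$, then $\int_0^sg\le\eta G(s)$ for all $s>0$.*
- *(P5) If $i\ge2$, then $|g'|\le\eta(g+a_0)$. If $i\ge3$, then $g$ is also nonincreasing.*

**Proof** – Let $p_{\mu,\sigma}(s):=\mu\min\{1,e^{-\eta(s-\sigma)}\}$ and $c_\eta:=\int_0^1(1-e^{-\eta x})dx$. The function $p=p_{\mu,\sigma}$ satisfies $-\eta p\le p'\le0$ and $\int_0^\infty p=\mu(\sigma+1/\eta)$. Moreover,
$$n\int_0^\infty(p-\mu)^2e^{-s}ds\le\mu^2e^{S-\sigma},\qquad\int_0^B(\mu-p)\ge c_\eta\mu(B-\sigma)\ \text{ if }B\ge\sigma+1.\tag{5}$$

*Case 1: $i=4$.* Take $g=p_{\eta,S-1}$ and apply (5).

*Case 2: $i=3$, or $i\le2$ and $B\ge2S$.* Here $G\equiv1$. Take $g=p_{\mu,S-\ln S}$ with $\mu=\eta/(2S)$. For large $n$, $\int g\le\eta$, and the left side of (P2) is at most $\mu^2S\le1$. The left side of (P3) is at least $\eta c_\eta r_{n,3}/2$. If $B\ge2S$, then also $r_{n,3}\ge r_{n,1}/2\ge r_{n,2}(\kappa)/2$.

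*Case 3: $i\le2$ and $B<2S$.* Take $g=p_{\mu,2S}+q$, where $\mu=\eta\omega/8$ and $q\ge0$ is supported in $[S/2,2S]$. For large $n$, the monotonicity of $G(s)$ and of $G(s)/s$ gives
$$\int_0^sp_{\mu,2S}\le\mu\min(s,4S)\le\eta G(s)/2.$$
So (P4) holds once $\int q\le\eta/2$. The left side of (P2) is at most $\mu^2/n+n\int q^2e^{-s}ds$, and that of (P3) equals $\int_0^Bq$.

For $i=1$, the function $q(s)=\eta^2(1-|s-S+1|)_+$ is suitable. Indeed, $\int_0^Bq=\int q=\eta^2$, $r_{n,1}<2$ and $n\int q^2e^{-s}ds\le\eta^4e^2$.

For $i=2$, put $\sigma:=S-\Lambda$ and
$$\nu:=\mu+\min_{|s-S|\le4\Lambda/\eta}a_0(s),\qquad T:=\min\Big\{\Lambda+\lambda,\ \frac1\eta\ln\frac{\eta^2}{4\nu}\Big\}.$$
We have $\nu\le b$ and $\nu=b^{1+o(1)}$. Indeed, if $a_0'=o(a_0)$, the minimum in $\nu$ is $a_0(S)e^{-o(\Lambda)}$, while if $a_0=e^{-s}/2$, then $b\sim\omega$. It follows that $T\to\infty$ and, for large $n$, $T\le2\Lambda/\eta$. Define
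$$q(s):=\nu\big(e^{\eta(T-|s-\sigma-T|)}-1\big)_+ .$$
Its support $[\sigma,\sigma+2T]$ lies in $\{|s-S|\le4\Lambda/\eta\}\subset[S/2,2S]$. On this support,
$$|g'|=\eta(q+\nu)\le\eta(g+a_0),$$
which gives (P5). From $\nu e^{\eta T}\le\eta^2/4$ we obtain $q\le\eta^2/4$ and $\int q\le\eta/2$. In particular $g\le\eta$ and $|g'|\le\eta$.

Since $q(s)\le\nu e^{\eta(s-\sigma)}$ for $s\ge\sigma$,
$$n\int q^2e^{-s}ds\le\frac{\nu^2e^\Lambda}{1-2\eta}\le2b\to0,$$
which gives (P2). Finally $\sigma+T\le B$, so for large $n$,
$$\int_0^Bq\ge\nu\Big(\frac{e^{\eta T}-1}\eta-T\Big)\ge\nu e^{\eta T}=\min\Big\{\nu e^{\eta(\Lambda+\lambda)},\frac{\eta^2}4\Big\}\ge\frac{\eta^2}8\,r_{n,2}(\eta/2).$$
The last step uses $\nu\ge be^{-\eta\Lambda/2}$ and $B/S<2$. This proves (P3). ∎

**Lemma 5** *If $\ell_n>0$ and $\liminf\ell_n=0$, there is a function $A_0$ with $\mathcal M(A_0)\neq\emptyset$ and $A_0(n)\ge\ell_n$ for infinitely many $n$.*

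**Proof** – Choose $n_1<n_2<\cdots$ with $\ell_{n_l}\le8^{-l}$, and set
$$A_0(e^s):=a_0(s):=\sum_{l\ge1}8^{-l}\exp(-2^{-l}|s-\ln n_l|).$$
This function is integrable and tends to $0$. As $s\to\infty$, the first $N$ terms and their derivatives are negligible compared with term $N+1$. Hence $\limsup|a_0'|/a_0\le2^{-N}$ for every $N$. So (2) holds with $\rho=0$ for $F_{2+a_0}$, which belongs to $\mathcal M(A_0)$. ∎

### Proofs of the main results

**Proof of Proposition 1** – We use only (A.1′) and (A.2). By Lemma 1, $E_{j_n}$ and $E_{j_n'}$ lie in $[S/5,S]$ w.h.p., and $\widetilde\xi_n-\xi=O_{\mathbb P}(G(S)/S)=O_{\mathbb P}(\omega)$. Hence, uniformly in $k\le\omega^{-3}\le S^3$,
$$D_k=R(E_k)-R(E_{2k})+O_{\mathbb P}(k^{-2/5}+\omega).\tag{6}$$
Fix $\delta\in(0,1)$ and first take $k=\lfloor b^{-3(1-\delta)}\rfloor\le\omega^{-3}$. By Lemmas 1 and 2, $R(E_k)-R(E_{2k})=O_{\mathbb P}(b^{1-3\eta})$ for every $\eta>0$. With $3\eta<\delta$, (6) gives $D_k=o_{\mathbb P}(k^{-1/3})$. Thus $\widehat k\ge k$ w.h.p.

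It remains to show that w.h.p. no $k$ with $b^{-3(1+\delta)}<k\le\omega^{-3}$ is selected. We need only consider those $n$ for which this range is nonempty. For them $\omega<b^{1+\delta}$, so eventually $|a(S)|\ge b/2\ge1/(2S)$. This can happen infinitely often only if $\rho=0$.

By Lemma 1, w.h.p. every $k$ in the range satisfies $E_k-E_{2k}\in[0.6,1]$ and $|E_{2k}-S|\le\ln k+1$. Then (2) and (3) give
$$|R(E_k)-R(E_{2k})|\ge\tfrac12|a(E_{2k})|\ge c\,b\,k^{-\eta}\ge c\,k^{-\eta-1/(3+3\delta)} .$$
Choose $\eta$ with $\eta+1/(3+3\delta)<1/3$. The remainder in (6) is $O_{\mathbb P}(k^{-1/3})$ uniformly, and the lower end of the range tends to infinity. Hence w.h.p. $|D_k|>k^{-1/3}$ on the whole range. Since $\delta$ is arbitrary, the result follows. ∎

**Proof of Theorem 1 and of Theorem 3 i)** – Let $m\in[1,S^3]$ be the rank used, random or not. Write $j=j_n$ and $s_*:=\ln(n/j)=S/2+o(1)$. For $v=v_\pm(m)$ and $w:=(v-s_*)/(B-s_*)$, Definition 1 reads
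$$\ln\widehat Q_{n,m}(e^{-v})=H(E_j)+\big(H(E_m)-H(E_j)\big)/w.\tag{7}$$
By Lemma 1,
$$v=S-\ln m+O(1),\qquad E_m=S-\ln m+O_{\mathbb P}(1),\qquad E_j=s_*+o_{\mathbb P}(1).\tag{8}$$

*Step 1: length.* Since $H(s)\sim\xi s$, relations (7), (8) and Lemma 1 ii) give
$$|J_n(m)|=\big(H(E_m)-H(E_j)\big)\frac{(B-s_*)(v_--v_+)}{(v_--s_*)(v_+-s_*)}=O_{\mathbb P}\Big(\frac{r_{n,1}}{\sqrt m}\Big).$$
This gives the lengths in Theorem 1 i) and iii). By Proposition 1, w.h.p.
$$\widehat m_n^{-1/2}\le\min\{1,\widehat b_n^{\,1-\varepsilon/2}e^{\varepsilon\lambda/2}\}\le\min\{1,b^{1-\varepsilon}e^{\varepsilon\lambda}\},$$
which gives the other two.

*Step 2: the remainder.* Since $v=wB+(1-w)s_*$, (7) shows that
$$\widehat Q_{n,m}(e^{-v})\le Q(\beta_n)\iff\xi(E_m-v)\le\Delta,\tag{9}$$
and likewise with strict inequalities, where
$$\Delta:=w\big(R(B)-R(E_m)\big)+(1-w)\Omega,\qquad\Omega:=R(E_j)-R(E_m)+\xi(E_j-s_*).$$
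From (8) and $1-w=(B-v)/(B-s_*)$ we get
$$|\Delta|\le C|R(B)-R(E_m)|+C\,\frac{1+\lambda+\ln m}B\,|\Omega|.\tag{10}$$
We show that $\sqrt m\,\Delta=o_{\mathbb P}(1)$ in every case. Under (A.1), $R(B)-R(E_m)$ and $\Omega$ are $o_{\mathbb P}(1)$, and hence so is $\Delta$. This settles Theorem 1 i).

In Theorem 1 iii), $\sqrt m\le2B/(\lambda+\ln S)$, so the second term of (10) is $o_{\mathbb P}(m^{-1/2})$. By (A.1) and Lemma 2 ii), the first term is $o_{\mathbb P}(\min\{1,r_{n,3}\})$. This suffices, because $\min\{1,r_{n,3}\}\le2(\lambda+\ln S)/B$.

Now let $m=\widehat m_n$. By Proposition 1, w.h.p.
$$\sqrt m\le1+b^{-1}e^{-\varepsilon(\Lambda+\lambda)/4}.\tag{11}$$
In particular, $\ln m$ and $|E_m-S|$ are at most $2\Lambda+O_{\mathbb P}(1)$. By (A.1′) and $G(2S)\le2G(S)$, we have $\Omega/B=O_{\mathbb P}(\omega)=O_{\mathbb P}(b)$. So (10) and Lemma 2 i) give
$$\Delta=O_{\mathbb P}\big(be^{2\eta(\Lambda+\lambda)}\big)\quad\text{for every }\eta>0.\tag{12}$$
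With $\eta<\varepsilon/8$, (11) and (12) yield $\sqrt m|\Delta|\le|\Delta|+o_{\mathbb P}(1)$. Finally $\Delta=o_{\mathbb P}(1)$. In Theorem 1 ii) this follows from (A.1). In Theorem 3 it follows from (12), since $\lambda$ is bounded.

*Step 3: the Beta calibration.* We construct a variable $E^*$ such that $\sqrt m(E^*-E_m)=o_{\mathbb P}(1)$ and, given $m=m_0$, $E^*$ has the unconditional law of $E_{m_0}$. If $m$ is deterministic, take $E^*=E_m$.

If $m=\widehat m_n$, then $m$ is a function of $\widehat k$ and $m\le\lceil\widehat k^{2/3}\rceil\le\widehat k$. Let $(E_k')$ be an independent copy of $(E_k)$, and put
$$E^*:=E'_{\widehat k}+\sum_{m<l\le\widehat k}Z_l/l .$$
For large $n$ we have $j_n\ge S^3$, so the event $\{\widehat k=k\}$ depends only on $(Z_l)_{l>k}$. It is therefore independent of $(Z_1,\dots,Z_k,E_k')$, and $E^*$ has the required conditional law. By Lemma 1 i) and Proposition 1,
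$$\sqrt m\,|E^*-E_m|=\sqrt m\,|E'_{\widehat k}-E_{\widehat k}|=O_{\mathbb P}(\widehat k^{1/3-2/5})=o_{\mathbb P}(1).$$

In all cases, Lemma 1 ii) gives $\mathbb P(\sqrt m|E^*-v|\le\delta)\le C\delta$ for every $\delta>0$. By Step 2, the event in (9) and its strict version therefore differ from $\{E^*\le v\}$ by events of vanishing probability. Since $\mathbb P(E^*\le v_\pm(m))=(1\mp\gamma)/2$, both one-sided error probabilities tend to $(1-\gamma)/2$. ∎

**Proof of Theorem 2 and of Theorem 3 ii)** – For Theorem 3, take $i=2$, read $\mathcal M_G$ for $\mathcal M_2$, and let $\mathcal N$ consist of its members with auxiliary function $A_0$. In that case $r_{n,2}(\varepsilon)\ge b^{1-\varepsilon}$ for large $n$.

*Step 1: the starting point.* If $\mathcal N=\mathcal M_-$, put $a_0(s):=e^{-s}/2$ and $\varsigma:=1$. Otherwise let $\varsigma$ be the sign of $A_0$. After making $A_0$ constant on a bounded interval, we may assume $0<|A_0|\le1/2$. Put
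$$a_0(s):=\int_s^{s+1}|A_0(e^t)|\,dt.$$
By slow variation, $a_0(s)\sim|A_0(e^s)|$ and $a_0'=o(a_0)$. If $|A_0|$ is nonincreasing, so is $a_0$. Summing (2) over the integers, for a member of $\mathcal N$, shows that $\int_0^sa_0=O(G(s))$.

In both cases, $a_0$ and $|a_0'|$ are at most $1/2$. Replacing $b_n$ by an equivalent sequence is harmless, since $\varepsilon$ can be halved. We thus take $b=a_0(S)+\omega$.

*Step 2: a family of distributions.* Let $\eta_l:=2^{-l-1}$ for $l\ge1$. Let each $g_l$ be a function given by Lemma 4 with $\eta=\eta_l$, multiplied by a number in $(0,1]$. Such a multiplication preserves (P1), (P4) and (P5). For $0\le N\le\infty$, define
$$a_N:=a_0+\sum_{l=1}^Ng_l,\qquad\xi_N:=2-\varsigma\sum_{l=1}^Ng_l(0),\qquad h_N:=\xi_N+\varsigma a_N .$$
Since $\sum\eta_l=1/2$, each $h_N$ is 1-Lipschitz with values in $[1,3]$. Also $\xi_N>0$ and $a_N(s)\to0$ as $s\to\infty$. The distribution $F_N:=F_{h_N}$ has tail index $\xi_N$ and $R(s)=\varsigma\int_0^sa_N$.

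For finite $N$, we have $F_N\in\mathcal N$. Indeed, by (P1), if $\mathcal N=\mathcal M_-$ then $a_N$ is equivalent to a positive multiple of $e^{-\eta_Ns}$ for $N\ge1$. Otherwise $a_N\sim a_0$.

We also have $F_\infty\in\mathcal M_i$. If $i\le3$, (P4) gives $\int_0^sa_\infty=O(G(s))$. This is (A.1′), and it gives (A.1) when $G\equiv1$. If $i\ge2$, (P5) gives, for every $N\ge1$,
$$|a_\infty'|\le|a_N'|+\sum_{l>N}\eta_l(g_l+a_0)\le|a_N'|+\eta_Na_\infty .$$
By (P1), $\limsup_{s\to\infty}|a_N'|/a_N\le\eta_N$. As $a_N\le a_\infty$ and $N$ is arbitrary, $a_\infty'=o(a_\infty)$. Thus (2) holds with $\rho=0$ and $a=\varsigma a_\infty$. If $i\ge3$, $a_\infty$ is nonincreasing, which is (A.3).

*Step 3: choice of the perturbations.* Suppose the conclusion is false. Then for every $F\in\mathcal N$ and every $\varepsilon\in(0,1)$,
$$\mathbb P_F\big(|I_n|\ge\varepsilon r_{n,i}(\varepsilon)\big)<\gamma'\quad\text{for infinitely many }n.\tag{13}$$
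Put $\delta:=(\gamma-\gamma')/7$ and $M:=\lceil1/\delta\rceil$.

Assume that $g_1,\dots,g_{N-1}$ and $n_1,\dots,n_{N-1}$ have been chosen. Let $\kappa$ be given by Lemma 4 for $\eta=\eta_N$, and set $\varepsilon:=\delta\kappa/M$. Choose $n=n_N$ satisfying the inequality in (13) for $F_{N-1}$ and this $\varepsilon$. Take it so large that $b<1$, that Lemma 4 provides a function $g$, and, if $N\ge2$, that
$$n_N^{-1/2}\le\delta\beta_{n_{N-1}}.\tag{14}$$

Consider the $M$ candidates $g_N=(k\delta/M)g$, for $k=1,\dots,M$. By (P3), the corresponding values of $\ln Q(\beta_n)$ are separated by at least
$$(\delta/M)\kappa r_{n,i}(\kappa)\ge\varepsilon r_{n,i}(\varepsilon).$$
An interval of smaller length contains at most one of these $M$ quantiles. Hence one of them belongs to $I_n$ with $\mathbb P_{F_{N-1}}$-probability at most $\gamma'+1/M$. Select that candidate.

By (P2) and Lemma 3, the total variation distance between $F_{N-1}^{\otimes n}$ and $F_N^{\otimes n}$ is at most $4\delta$. Therefore
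$$\mathbb P_{F_N}\big(I_{n_N}\ni Q_{F_N}(\beta_{n_N})\big)\le\gamma'+5\delta .$$

*Step 4: the limit.* By (P1) and (14), $Q_{F_\infty}(\alpha)=Q_{F_N}(\alpha)$ for all $\alpha\ge\delta\beta_{n_N}$. So the two distributions have the same quantile at level $\beta_{n_N}$. Their samples of size $n_N$, generated from the same uniform variables, differ with probability at most $n_N\delta\beta_{n_N}\le\delta$. Consequently, for every $N$,
$$\mathbb P_{F_\infty}\big(I_{n_N}\ni Q_{F_\infty}(\beta_{n_N})\big)\le\gamma'+6\delta=\gamma-\delta .$$
Since $n_N\to\infty$ and $F_\infty\in\mathcal M_i$, this contradicts validity. ∎

**Proof of Corollary 1** – In i), sufficiency follows from Theorem 1. For necessity, take $F$ and $\varepsilon$ from Theorem 2, and choose $C$ with $\limsup\mathbb P_F(|I_n|>C\ell_n)<\gamma'$. Then $\varepsilon r_{n,i}(\varepsilon)\le C\ell_n$ for all large $n$.

In the same way, the intervals in ii) exist if and only if $r_{n,2}(\varepsilon)\to0$ for some $\varepsilon$. This convergence forces $\varepsilon(\Lambda+\lambda)<\Lambda$ eventually, so $\lambda=O(\Lambda)$. Conversely, if $\lambda\le K\Lambda$, then $B/S\to1$ and $r_{n,2}(\varepsilon)\to0$ for $\varepsilon<1/(K+1)$. ∎

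**Proof of Corollary 2** – i) If $\lambda$ is bounded, Theorem 1 ii) gives intervals that are valid and shrink throughout $\mathcal M_2$. If not, apply Lemma 5 with $\ell_n=1/(1+\lambda_n)$. For the resulting $A_0$, we have $\Lambda\le\ln(1+\lambda)$ infinitely often, while $\Lambda\to\infty$. So $\lambda$ is not $O(\Lambda)$, and Corollary 1 ii) applies. The statements on $\mathcal M_1$ and $\mathcal M_4$ follow from Theorem 2, because $r_{n,1}\ge1$ and $r_{n,4}\ge1$.

ii) We may assume $\gamma_0<1$. By Lemma 1 ii), the interval (1) has length $O_{\mathbb P}(m_n^{-1/2})$ at every $F\in\mathcal M_2$. By Lemma 5, choose $A_0$ with $A_0(n)\ge m_n^{-1/4}$ infinitely often. If (1) were valid on $\mathcal M_2$ at level $\gamma_0$, Corollary 1 i) with $\gamma_0$ in place of $\gamma$ would give, for some $\varepsilon$ and all large $n$,
$$A_0(n)\le r_{n,2}(\varepsilon)=O(m_n^{-1/2}).$$
This is a contradiction. ∎
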